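\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\1}{\mathbf 1}

\title{Superlinear Effective Sample Size for a\\ Time-Changed Zig-Zag Process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Monte Carlo methods such as the Zig-Zag sampler return a polygonal path instead of a sequence of points. Bierkens and Duncan observed that $N$ segments of such a path can be worth more than $N$ independent samples, by a constant factor. We determine the exponent of the largest possible gain in dimension $d\ge2$, for observables that are merely square integrable. Let $\pi$ be a positive continuous density with at least exponentially decaying tails. We construct a random time change of a Zig-Zag process, with randomly rotated axes and a target whose tails are flatter than those of $\pi$, which is stationary with marginal exactly $\pi$. For $d\ge3$, with one parameter tuned to $N$, its ergodic average over an expected number $N$ of segments has variance at most $C\Var_\pi(f)N^{-d/(d-1)}$ for every $f\in L^2(\pi)$. Without tuning a factor $\log^3N$ is lost, and for $d=2$ the rate is $N^{-2+o(1)}$. The variance includes the randomness of the axes, and the constants depend on the dimension and the target. The time change can also be computed after an ordinary run, as one weight per segment, with no further gradient evaluations. Conversely, for every density, no randomized algorithm that reads $f$ along $N$ lines has a worst-case mean square error of smaller order than $N^{-d/(d-1)}$.
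\end{abstract}

\section{Introduction}

Markov chain Monte Carlo methods are usually judged against independent sampling, which estimates $\pi(f)$ from $N$ draws with variance $\Var_\pi(f)/N$. There is a good reason for this benchmark. No method based on $N$ point evaluations improves on the order $1/N$ uniformly over the unit ball of $L^2(\pi)$ \cite{Bakhvalov,Mathe}. Samplers based on piecewise deterministic Markov processes are not subject to this restriction, because they integrate the observable along a continuous path,
\begin{equation}\label{eq:average}
\pi_T(f)=\frac1T\int_0^Tf(X_t)\,dt .
\end{equation}
For the Zig-Zag process \cite{BR,BFR} the path is a polygon, and a simulation by thinning spends one gradient evaluation on each segment.

Bierkens and Duncan \cite{BD} computed the asymptotic variance of \eqref{eq:average} in one dimension, and compared the \emph{effective sample size} $\Var_\pi(f)/\Var[\pi_T(f)]$ with the number $N$ of segments. For the first two moments of a Gaussian distribution they found it to be about $1.57N$, so that the path beats independent sampling. Later work established central limit theorems and convergence rates in several dimensions \cite{BRZ,ADNR,LW}, and studied how the variance depends on the switching rates \cite{AL} and on the speed \cite{VR}. The dependence of the cost on the dimension is discussed in \cite{Survey,Chevallier}. These results concern the regime in which the effective sample size is proportional to $N$. They leave open how much $N$ segments can be worth.

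In this paper we show that the answer is $N^{d/(d-1)}$, and that the polygon of a Zig-Zag process attains this exponent if its axes are rotated at random and its segments are traversed at suitable random speeds. The speeds do not depend on the observable, and the resulting process is stationary with marginal exactly $\pi$. Suppose first that $\pi$ is smooth, with regular exponential tails in the sense of Assumption~\ref{ass:main}, and that the underlying Zig-Zag process targets $\pi$ itself. Then for $T\ge1$
\begin{equation}\label{eq:intro}
\Var\Big[\int_0^Tf(X_t)\,dt\Big]\le C_b\,T^{b}\int(f-\pi(f))^2\pi^b\,dx
\qquad\text{for every }\ \frac{d-2}{d-1}<b\le1 .
\end{equation}
The case $b=1$ is the usual Monte Carlo estimate. Every smaller $b$ gives a faster rate, with no smoothness required of $f$. If the process is also accelerated in the tails, the integral can be replaced by $\Var_\pi(f)$, and this is possible for every positive continuous density that decays at least exponentially. For $d\ge3$ the endpoint $b=(d-2)/(d-1)$ is then attained by tuning one parameter to $T$. We prove a matching lower bound for every target density and every randomized algorithm that reads $f$ along lines.

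The closest earlier result is due to Beck \cite{Beck}. He showed that a straight line on the torus, or a billiard path in the cube, with typical direction estimates the volume of a given measurable set with the same exponent. His theorem concerns the uniform distribution and rests on the integrability of the motion. Here the target is a general density, the path changes direction at random, and the fluctuations caused by these changes have to be cancelled. Other ways of beating the rate $1/N$ use smoothness of the observable, as with control functionals \cite{OGC} and kernel reweighting \cite{ADP}, or a discrete state space, as with rotor walks \cite{HP}. Self-repellent walks on finite graphs can make the asymptotic variance arbitrarily small \cite{DHE}.

Our construction attaches a counter to each cell in a family of dyadic partitions of the space of segments. The counters have an explicit product invariant law, an idea taken from the theory of self-repelling motions \cite{TTV,BG}. The use of many dyadic counters at once resembles the online thinning of \cite{DFGR}. The reason that no smoothness is needed is a velocity averaging effect \cite{GLPS}. On average over the axes, the solution of the Poisson equation for an arbitrary $L^2$ observable has the mean square regularity of a Brownian sheet, across and along the direction of motion. Under $\pi$-like weights it can therefore be approximated, with squared error about $1/K$, using about $K^{d-1}$ thin cells per unit volume.

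As in \cite{BD}, cost is measured in segments, and integrals along a segment are regarded as available. The arithmetic spent on the counters is not included in this measure. Our upper bounds concern a fixed dimension, and their constants are not tracked.

Section~\ref{sec:process} constructs the process. Section~\ref{sec:variance} proves the variance bounds and gives examples. Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:ess} draws the conclusions for the effective sample size. Technical proofs are collected in Appendix~\ref{app:proofs}, and simulation is described in Appendix~\ref{app:simulation}.

\subsection{Notation}

Throughout, $d\ge2$. A density and the corresponding measure are denoted by the same letter. For $\theta\in\{-1,+1\}^d$ we put $\theta^0=\theta$, and for $1\le i\le d$ we let $\theta^i$ be $\theta$ with its $i$th sign reversed. We write $D_e\psi(x)=\psi(x+e)-\psi(x)$. With $\rho$ as in Assumption~\ref{ass:main} and $0<b\le1$, we set
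\[
\|\psi\|_b^2=2^{-d}\sum_\theta\int\psi(x,\theta)^2\rho(x)^b\,dx ,
\]
also for functions of $x$ alone. In particular $\|\cdot\|_1$ is an $L^2$ norm. Unless stated otherwise, the constants $c,C>0$ may depend on $d,\pi,\rho$ and the excess switching rate $\gamma$, and on any parameters shown as subscripts. They never depend on $f$, $T$ or the axes.

\section{The time-changed Zig-Zag process}\label{sec:process}

We distinguish the target $\pi$ from the density $\rho$ that determines the switching rates. The two may be equal.

\begin{assumption}\label{ass:main}
The function $\rho=e^{-V}$ is a probability density on $\R^d$, where $V$ is smooth, $\nabla V$ is bounded, and
\[
\liminf_{|x|\to\infty}|\nabla V(x)|>0,\qquad \lim_{|x|\to\infty}\nabla^2V(x)=0 .
\]
The target $\pi$ is a positive continuous probability density, and $w:=\pi/\rho$ is bounded.
\end{assumption}

This assumption is in force in Sections~\ref{sec:process} and~\ref{sec:variance} and in the appendices. Since $\log\rho$ is Lipschitz, $\rho$ is bounded and vanishes at infinity. Normalizing constants are not needed for simulation, because multiplying $w$ by a constant only changes the unit of time.

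\subsection{The chain of segments}

Let $O$ be a Haar distributed orthogonal matrix, drawn once. Until Section~\ref{sec:poisson} we work conditionally on $O$. Put $v_\theta=O\theta$, and let $\partial_i$ be the derivative along the $i$th column of $O$. Fix $\gamma>0$. The Zig-Zag process with these axes has generator
\begin{gather*}
L\psi=v_\theta\cdot\nabla\psi+S\psi,\qquad
S\psi(x,\theta)=\sum_{i=1}^d\lambda_i(x,\theta)\{\psi(x,\theta^i)-\psi(x,\theta)\},\\
\lambda_i(x,\theta)=(\theta_i\partial_iV(x))^++\gamma .
\end{gather*}
Its invariant law $\mu$ is the product of $\rho$ and the uniform distribution on $\{-1,+1\}^d$.

Let $\Gamma=\sqrt d\,\sup|\nabla V|$ and $\Lambda=3\Gamma+d\gamma$. We simulate the process by thinning at rate $\Lambda$, and cut the path at every candidate event. Thus put $p_i=\lambda_i/\Lambda$ for $i\ge1$ and $p_0=1-\sum_{i\ge1}p_i$. A \emph{segment} $\sigma=(y,\theta,\ell)$ runs from $y-\ell v_\theta$ to $y$, and we write
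\[
\int_\sigma g=\int_0^\ell g(y-tv_\theta)\,dt .
\]
Successive segments form a Markov chain with the following kernel $P$: choose $i$ with probability $p_i(y,\theta)$, draw $\ell'$ exponentially with rate $\Lambda$, and move to $(y+\ell'v_{\theta^i},\theta^i,\ell')$. The kernel $P(\sigma,\cdot)$ is determined by the single gradient $\nabla V(y)$.

The chain has the invariant law
\begin{equation}\label{eq:nu}
\nu(d\sigma)=2^{-d}\rho(x)\{\Lambda-v_\theta\cdot\nabla V(x)\}e^{-\Lambda\ell}\,dy\,d\ell,
\qquad x=y-\ell v_\theta,\quad \ell>0 .
\end{equation}
Indeed, this density is $-2^{-d}\partial_\ell\{\rho(y-\ell v_\theta)e^{-\Lambda\ell}\}$, so $(y,\theta)$ has law $\mu$. The choice of $i$ turns $\mu$ into $(1-v_\theta\cdot\nabla V/\Lambda)\mu$, and the next flight restores \eqref{eq:nu}. Integrating out $\ell$ with the starting point fixed also gives
\begin{equation}\label{eq:mean}
\int\Big(\int_\sigma g\Big)\,\nu(d\sigma)=\frac{\rho(g)}\Lambda .
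\end{equation}

It is convenient to allow $\ell\in\R$, with $\nu$ vanishing on $\{\ell\le0\}$. We write $d\sigma$ for $dy\,d\ell$ times counting measure in $\theta$. Then
\begin{equation}\label{eq:omega}
\nu(d\sigma)\le C\omega(\sigma)\,d\sigma,\qquad \omega(\sigma):=\rho(y)e^{-2\Gamma|\ell|}.
\end{equation}

\subsection{Cells and counters}

For each $\theta$ fix a linear isometry $Q_\theta$ from $\R^{d-1}$ onto $\theta^\perp$. For $0\le i\le d$, \emph{chart $i$} assigns to a segment $(y,\theta,\ell)$ the coordinates $(z,q,r)\in\R^{d-1}\times\R\times\R$ given by
\[
y=O(Q_{\theta^i}z+q\,\theta^i),\qquad r=q-\ell .
\]
In chart $0$, the coordinate $z$ specifies the line that carries the segment, and $r$ and $q$ are the positions of its two ends on that line.

A \emph{type} is a quadruple $\tau=(i,j,k,l)$ of non-negative integers with $i\le d$. A \emph{cell} of type $\tau$ consists of the segments with a given $\theta$ whose coordinates in chart $i$ lie in a given dyadic box, with sides $2^{-j}$ in $z$, $2^{-k}$ in $q$ and $2^{-l}$ in $r$. The cells of each type partition the space of segments. Fix an integer $n\ge0$, and give each cell $A$ of type $\tau$ the amplitude
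\begin{equation}\label{eq:amplitude}
\varepsilon_A=\varepsilon_\tau=\frac1{14(d+1)(1+|j-n|)^2(1+k)^2(1+l)^2}.
\end{equation}
Then $\sum_\tau\varepsilon_\tau\le1/2$.

Each cell carries a real counter $a_A$. Let $\eta$ be the law under which the counters are independent and standard logistic. Each then has mean zero and variance less than $4$, and its log density has derivative $-\tanh(a_A/2)$. Define
\[
s(\sigma,a)=1-\sum_A\varepsilon_A\1_A(\sigma)\tanh(a_A/2),\qquad
h_A(\sigma)=\varepsilon_A\{\1_A(\sigma)-P(\sigma,A)\}.
\]
We have $1/2\le s\le3/2$ and $\sum_A|h_A|\le1$.

Let $Z_u=(\sigma_u,a_u)$ be the following piecewise deterministic Markov process. Between jumps the segment is constant and $da/du=h(\sigma)$. The segment jumps from $\sigma$ to $\sigma'$ at rate $P(\sigma,d\sigma')s(\sigma',a)$, and the counters do not jump. The total jump rate is $Ps(\sigma,a)\le3/2$, so there is no explosion. We call $u$ the \emph{internal time}. Let $P^*$ be the time reversal of $P$ with respect to $\nu$.

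\begin{proposition}\label{prop:invariance}
The law $\zeta=\nu\otimes\eta$ is invariant for $Z$. In the time reversal of the stationary process, the counters move with velocity $-h(\sigma)$, jumps occur at rate $s(\sigma,a)$, and the new segment is drawn from $P^*(\sigma,\cdot)$.
\end{proposition}

The proof is given in Appendix~\ref{app:invariance}.

\begin{remark}\label{rem:polygon}
The kernel $P^*$ does not involve the counters. Read backwards from any fixed internal time, the segments of the stationary process are therefore exactly those of the ordinary stationary Zig-Zag chain. The counters affect only the time spent on each of them. It is in this sense that our process is a time change of the Zig-Zag process.
\end{remark}

\subsection{The time change}

Let $\P_0$ be the law of the two-sided stationary process $Z$. Put $m(\sigma)=\int_\sigma w$, so that $\nu(m)=1/\Lambda$ by \eqref{eq:mean}. Define physical time by $t=\int_0^um(\sigma_{u'})\,du'$, and let $u(t)$ be the inverse function. Let $\P$ have density $\Lambda m(\sigma_0)$ with respect to $\P_0$. By the standard formula for time changes of measure preserving flows \cite{Totoki}, the process $(Z_{u(t)})_{t\in\R}$ is stationary under $\P$, with marginal $(\Lambda m\nu)\otimes\eta$. Consequently, for $F\ge0$ or $F\in L^1(\zeta)$,
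\begin{equation}\label{eq:campbell}
\E\int_0^{u(T)}F(Z_u)\,du=\Lambda T\,\zeta(F).
\end{equation}

Suppose that $Z$ stays at $\sigma=(y,\theta,\ell)$ for an internal time $W$, and hence for a physical time $Wm(\sigma)$. During this time we let the position $X_t$ run from $y-\ell v_\theta$ to $y$ according to
\begin{equation}\label{eq:motion}
\frac{dX_t}{dt}=\frac{v_\theta}{W\,w(X_t)} .
\end{equation}
We call $X$, under $\P$, the \emph{time-changed Zig-Zag process}. The factor $1/w$ is a speed function as in \cite{VR}. If $\rho=\pi$, the speed is constant on each segment.

\begin{proposition}\label{prop:position}
The process $X$ is stationary with marginal $\pi$, and the expected number of segments it visits during $[0,T]$ is $1+\Lambda T$. If $g=fw\in L^2(\rho)$ and $G(\sigma)=\int_\sigma g$, then
\begin{equation}\label{eq:boundary}
\int_0^Tf(X_t)\,dt=\int_0^{u(T)}G(\sigma_u)\,du+B_T-B_0 ,
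\end{equation}
where $B$ is stationary and $\E B_0^2\le C\|g\|_1^2$.
\end{proposition}

The proof is given in Appendix~\ref{app:position}.

\section{Variance bounds for the time-changed Zig-Zag process}\label{sec:variance}

Section~\ref{sec:general} bounds the variance in terms of how well the solution of a Poisson equation is approximated by step functions. Section~\ref{sec:poisson} provides the approximation. The two are combined in Section~\ref{sec:main}.

\subsection{A general variance inequality}\label{sec:general}

\begin{lemma}\label{lem:variance}
Let $\Phi\in L^2(\nu)$, and let $\Psi=\sum_A\beta_A\1_A$ be a finite sum over cells. Then, conditionally on $O$,
\[
\E\Big(\int_0^{u(T)}(\Phi-P\Phi)(\sigma_u)\,du\Big)^2
\le32\sum_A\frac{\beta_A^2}{\varepsilon_A^2}+16\Lambda T\,\nu\big((\Phi-\Psi)^2\big).
\]
The same bound holds under $\P_0$ with $u(T)$ replaced by $\Lambda T$.
\end{lemma}

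\begin{proof}
By the equation of motion of the counters,
\[
\int_0^{u(T)}(\Psi-P\Psi)(\sigma_u)\,du=\sum_A\frac{\beta_A}{\varepsilon_A}\big(a_{u(T),A}-a_{0,A}\big).
\]
Both $a_0$ and $a_{u(T)}$ have law $\eta$. The right side therefore has $L^2$ norm at most $4(\sum_A\beta_A^2/\varepsilon_A^2)^{1/2}$, whatever the value of $T$.

For the remainder $\Xi=\Phi-\Psi$ we use a forward and a backward martingale, in the manner of \cite{LZ}. Let $Y$ be the sum of $\Xi(\sigma')/s(\sigma',a)$ over all jumps $(\sigma,a)\to(\sigma',a)$ in the physical time interval $(0,T]$. The forward compensator of $Y$ is $\int_0^{u(T)}P\Xi\,du$. The martingale isometry and \eqref{eq:campbell} give
\[
\E\Big(Y-\int_0^{u(T)}P\Xi\,du\Big)^2=\Lambda T\,\zeta\big(P(\Xi^2/s)\big)\le2\Lambda T\,\nu(\Xi^2).
\]
Next, shift the interval to $(-T,0]$ by stationarity. The density of $\P$ depends only on $Z_0$, so the past is described by the reversed dynamics of Proposition~\ref{prop:invariance}. In reversed time the state $(\sigma',a)$ is left at rate $s(\sigma',a)$. The backward compensator of $Y$ is thus the integral of $\Xi$, and
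\[
\E\Big(Y-\int_0^{u(T)}\Xi\,du\Big)^2=\Lambda T\,\zeta(\Xi^2/s)\le2\Lambda T\,\nu(\Xi^2).
\]
Subtracting, we see that the integral of $\Xi-P\Xi$ has second moment at most $8\Lambda T\nu(\Xi^2)$. Adding the two contributions proves the claim. The statement for $\P_0$ follows from the same argument with $m$ replaced by $1/\Lambda$.
\end{proof}

\subsection{The Poisson equation with random axes}\label{sec:poisson}

From now on, expectations and variances include the average over $O$. The following lemma is proved in Appendices~\ref{app:resolvent} and~\ref{app:regularity}.

\begin{lemma}\label{lem:poisson}
Let $g\in L^2(\rho)$ be deterministic with $\rho(g)=0$, and let $G(\sigma)=\int_\sigma g$. There are functions $\Phi_\tau$, depending on $O$ and constant on the cells of type $\tau$, with the following properties. The sum $\Phi=\sum_\tau\Phi_\tau$ converges in $L^2(\nu)$ almost surely and solves $\Phi-P\Phi=G$. For every $b\in(0,1]$ and $\tau=(i,j,k,l)$,
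\begin{equation}\label{eq:energy}
\E\int\Phi_\tau^2\,\omega^b\,d\sigma\le C_b\,2^{-j-k-l}\,\|g\|_b^2 .
\end{equation}
\end{lemma}

\subsection{The main result}\label{sec:main}

Put $n_T=\lfloor(\log_2T)/(d-1)\rfloor$. By Proposition~\ref{prop:position}, $\pi_T(f)$ is an unbiased estimator of $\pi(f)$.

\begin{theorem}[Variance of ergodic averages]\label{thm:main}
Suppose that Assumption~\ref{ass:main} holds, and let $X$ be the time-changed Zig-Zag process with parameter $n$. Let $T\ge1$.
\begin{itemize}
\item[(i)] For every $f\in L^1(\pi)$ and $\frac{d-2}{d-1}<b\le1$,
\[
\Var[\pi_T(f)]\le C_{b,n}\,T^{b-2}\int(f-\pi(f))^2w^2\rho^b\,dx .
\]
Moreover, $T\Var[\pi_T(f)]\to0$ as $T\to\infty$ for every $f\in L^2(\pi)$.
\item[(ii)] Suppose in addition that $\pi/\rho^2$ is bounded. Then for every $f\in L^2(\pi)$,
\[
\Var[\pi_T(f)]\le\Var_\pi(f)\times
\begin{cases}
C\,(1+|n-n_T|)^3\,T^{-d/(d-1)}&\text{if }d\ge3,\\[2pt]
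C_{b,n}\,T^{b-2}\quad\text{for every }b\in(0,1]&\text{if }d=2 .
\end{cases}
\]
\end{itemize}
\end{theorem}

\begin{proof}
Assume that $\pi(f)=0$, and put $g=fw$. Then $\rho(g)=0$. Since $\|g\|_1\le C_b\|g\|_b$, we may assume that $g\in L^2(\rho)$. Let $\Phi_\tau$ be as in Lemma~\ref{lem:poisson}, and set
\[
M_\tau=2^{j(d-1)+k+l}\,\varepsilon_\tau^{-2}.
\]
Let $\omega_A$ be the supremum of $\omega$ on the cell $A$. It is comparable to the infimum, uniformly in $A$. Say that a cell $A$ of type $\tau$ is \emph{retained} if $M_\tau\le T\omega_A$. As $\omega$ is bounded and vanishes at infinity, only finitely many cells are retained. Let $\beta_A$ be the value of $\Phi_\tau$ on $A$, and let $\Psi$ be the sum of $\beta_A\1_A$ over the retained cells.

A cell of type $\tau$ has volume $\sqrt d\,2^{-j(d-1)-k-l}$. Together with \eqref{eq:omega}, this gives
\[
\frac{\beta_A^2}{\varepsilon_A^2}\le M_\tau\int_A\Phi_\tau^2\,d\sigma,
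\qquad
T\int_A\Phi_\tau^2\,d\nu\le CT\omega_A\int_A\Phi_\tau^2\,d\sigma .
\]
We use the first bound for retained cells and the second for the others. By \eqref{eq:boundary}, Lemma~\ref{lem:variance} and Minkowski's inequality,
\[
\Big\{\E\Big(\int_0^Tf(X_t)\,dt\Big)^2\Big\}^{1/2}\le C\|g\|_1+C\sum_\tau E_\tau^{1/2},
\qquad
E_\tau:=\E\int\min(M_\tau,T\omega)\,\Phi_\tau^2\,d\sigma .
\]
Since $\min(M_\tau,T\omega)\le M_\tau^{1-b}(T\omega)^b$, estimate \eqref{eq:energy} yields, for every $b\in(0,1]$,
\begin{equation}\label{eq:master}
E_\tau\le C_b\,T^b\,2^{j\{(1-b)(d-1)-1\}}\,2^{-b(k+l)}\,\varepsilon_\tau^{-2(1-b)}\,\|g\|_b^2 .
\end{equation}

(i) If $b>(d-2)/(d-1)$, both powers of $2$ in \eqref{eq:master} decay geometrically, while $\varepsilon_\tau^{-1}$ grows polynomially. Summing gives the first claim. The case $b=1$ shows that $T\Var[\pi_T(f)]\le C\Var_\pi(f)$, because $w$ is bounded. For centred $f\in L^2(\pi)$ with compact support, any admissible $b<1$ shows that $T\Var[\pi_T(f)]\to0$. Such functions are dense among the centred functions in $L^2(\pi)$, and the second claim follows.

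(ii) We now have $\|g\|_b^2=\int f^2\pi\,(\pi/\rho^2)\rho^b\,dx\le C\Var_\pi(f)$ for every $b\in(0,1]$. For $d=2$ the result follows from (i). Let $d\ge3$ and $K=2^{n_T}$, so that $K^{d-1}\le T\le(2K)^{d-1}$. For $j>n_T$ we take $b=1$ in \eqref{eq:master} and obtain
\[
E_\tau\le C\,\frac TK\,2^{-(j-n_T)-k-l}\Var_\pi(f).
\]
For $j\le n_T$ we take $b=1/4$. Then $(1-b)(d-1)-1\ge1/2$, so
\[
E_\tau\le C\,\frac TK\,2^{-(n_T-j)/2-(k+l)/4}\,(1+|j-n|)^3(1+k)^3(1+l)^3\Var_\pi(f).
\]
Finally, $1+|j-n|\le(1+|n-n_T|)(1+|j-n_T|)$. Hence $(\sum_\tau E_\tau^{1/2})^2\le C(1+|n-n_T|)^3(T/K)\Var_\pi(f)$, and dividing by $T^2$ completes the proof.
\end{proof}

\subsection{Reweighting an ordinary run}\label{sec:reweight}

By Remark~\ref{rem:polygon}, the time change can be applied to output that has already been generated. Let $\sigma^{(1)},\dots,\sigma^{(N)}$ be consecutive segments of the ordinary Zig-Zag chain with random axes, started from $\nu$. Draw $a\sim\eta$ independently. For $k=N,N-1,\dots,1$ draw a weight $W_k$ with
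\[
\operatorname{Prob}(W_k>t)=\exp\Big(-\int_0^ts\big(\sigma^{(k)},a-u\,h(\sigma^{(k)})\big)\,du\Big),
\]
and replace $a$ by $a-W_kh(\sigma^{(k)})$. If the total weight reaches $N/2$, truncate the current weight accordingly and give weight zero to the remaining segments. The weights do not depend on $f$, and they involve $V$ only through the gradients at the ends of the segments. Set
\[
F_N(f)=\frac{\sum_kW_k\int_{\sigma^{(k)}}fw}{\sum_kW_k\int_{\sigma^{(k)}}w}.
\]

\begin{corollary}\label{cor:reweight}
Let $N\ge2$, and let $R_N(f)$ be the right side of one of the bounds in Theorem~\ref{thm:main} at $T=N$. Under the assumptions of that bound, for all $t>0$,
\[
\operatorname{Prob}\big(|F_N(f)-\pi(f)|^2>t\,R_N(f)\big)\le\frac Ct+\frac CN .
\]
\end{corollary}

\begin{proof}
By Proposition~\ref{prop:invariance}, the procedure generates $Z$ under $\P_0$ on $[-N/2,0]$, unless it runs out of segments. The number of jumps in this interval is dominated by a Poisson variable of mean $3N/4$, so that exception has probability at most $C/N$. We may take $\pi(f)=0$. The numerator is then $\int_{-N/2}^0G(\sigma_u)\,du$. The proof of Theorem~\ref{thm:main}, with the $\P_0$ version of Lemma~\ref{lem:variance}, bounds its second moment by $CN^2R_N(f)$.

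The denominator is $\int_{-N/2}^0m(\sigma_u)\,du$, which has mean $N/(2\Lambda)$. Let $\Phi$ be given by Lemma~\ref{lem:poisson} for $g=w-1$. Since $P\ell=1/\Lambda$, we have $m-1/\Lambda=(I-P)(\Phi+\ell)$. Lemma~\ref{lem:variance} with $\Psi=0$ shows that the denominator has variance at most $CN$. Two applications of Chebyshev's inequality finish the proof.
\end{proof}

If the law of $\sigma^{(1)}$ has density at most $\kappa$ with respect to $\nu$, the bound on the probability is multiplied by $\kappa$.

\subsection{Examples}

\begin{example}[Exponential tails]
Let $\pi(x)\propto\exp\{-(1+x^\top Hx)^{1/2}-U_0(x)\}$, where $H$ is positive definite and $U_0$ is any smooth function with compact support. The target may be multimodal. We can take $\rho=\pi$, so that the target enters only through one gradient evaluation per segment. Theorem~\ref{thm:main}(i) becomes \eqref{eq:intro}. For every measurable $f$ of polynomial growth, and in particular for the indicator of any Borel set, $\Var[\pi_T(f)]\le T^{-d/(d-1)+o(1)}$.
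\end{example}

\begin{example}[General light-tailed targets]\label{ex:general}
Let $\pi$ be positive and continuous with $\pi(x)\le Ce^{-\delta|x|}$ for some $\delta>0$. This includes the Gaussian distributions and all positive log-concave densities. With $V(x)=\frac\delta2(1+|x|^2)^{1/2}+\text{const}$, the hypotheses of Theorem~\ref{thm:main}(ii) hold. If $\pi$ is smooth, we may instead let $V$ equal $-\log\pi$ on any given ball and $\delta|x|/2$ outside a larger ball, up to an additive constant. On the first ball the switching rates are then those of $\pi$, and $w$ is constant. Values of $w$ along the path are needed only outside that ball.
\end{example}

\section{Lower bounds for piecewise linear samplers}\label{sec:lower}

A \emph{line algorithm} is a randomized procedure that chooses lines in $\R^d$ adaptively, observes the restriction of $f$ to each of them, and returns an estimate $F(f)$. It may know $\pi$ completely. Ergodic averages along polygonal paths are of this form, with or without weights. The following proof combines the random sign argument of Bakhvalov \cite{Bakhvalov} with the polynomial partitioning of Guth and Katz \cite{GK}.

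\begin{theorem}[Lower bound for line algorithms]\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $\pi$ be any probability density on $\R^d$, $d\ge2$, and let $N\ge1$. For every line algorithm that uses at most $N$ lines in expectation on each input, there is a Borel function $f$ with $|f|\le1$ and
\[
\E\big(F(f)-\pi(f)\big)^2\ge c\,d^{-2}N^{-d/(d-1)} .
\]
\end{theorem}

\begin{proof}
The theorem of Stone and Tukey \cite{ST} states that any $M$ finite absolutely continuous measures on $\R^d$ can be bisected simultaneously by a non-zero polynomial of degree at most $D$, provided that $\binom{D+d}d>M$. Since $\binom{D+d}d\ge(1+D/d)^d$, repeated bisection gives non-zero polynomials $P_1,\dots,P_J$, with $\deg P_k\le\lceil d\,2^{k/d}\rceil$, whose strict sign patterns define $2^J$ sets of probability $2^{-J}$ each. The product of these polynomials has degree at most $4d^22^{J/d}$. A line either lies in its zero set or meets at most $5d^22^{J/d}$ of the sets.

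Let $f$ take independent uniform signs on these sets, and vanish on the zero set. Whenever the algorithm chooses a line, reveal the signs of all sets that the line meets. Given everything revealed, the remaining signs are independent and uniform. The mean square error, averaged over the signs, is therefore at least
\[
4^{-J}\big(2^J-5d^22^{J/d}N\big).
\]
Let $J$ be the least integer with $2^{J(d-1)/d}\ge10d^2N$. The last display is then at least $2^{-J-1}$, and $2^J\le2(10d^2N)^{d/(d-1)}\le800\,d^2N^{d/(d-1)}$. Some choice of signs does at least as badly as the average.
\end{proof}

For ergodic averages, the random rotation cannot be dispensed with.

\begin{proposition}\label{prop:fixed}
Let $\pi$ be a probability density on $\R^d$, $d\ge2$. Let $(X_t)_{0\le t\le T}$ be a random polygonal path, traversed at any speed, with at most $N$ segments in expectation. If every segment is parallel to one of $M$ deterministic directions, then
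\[
\sup_{|f|\le1}\E\big(\pi_T(f)-\pi(f)\big)^2\ge\frac1{2MN}.
\]
\end{proposition}

\begin{proof}
Fix one of the directions $v$, and let $\xi$ be centred Gaussian on $v^\perp$ with covariance $R^2I$. The average over $\xi$ of $|\int e^{\mathrm i\xi\cdot x}\,d(\pi_T-\pi)|^2$ is
\[
\iint e^{-R^2\operatorname{dist}(x-x',\R v)^2/2}\,(\pi_T-\pi)(dx)\,(\pi_T-\pi)(dx').
\]
As $R\to\infty$ this converges boundedly to the sum of the squared $\pi_T$-masses of the lines parallel to $v$. The sum of these limits over the $M$ directions is at least the sum of the squared time fractions of all segments. By the Cauchy--Schwarz and Jensen inequalities, its expectation is at least $1/N$. The claim follows by considering $\cos(\xi\cdot x)$ and $\sin(\xi\cdot x)$.
\end{proof}

\section{Effective sample size}\label{sec:ess}

For a stationary process with marginal $\pi$, we take the effective sample size of \cite{BD} in the worst case over observables,
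\[
\mathrm{ESS}_*(T)=\inf\Big\{\frac{\Var_\pi(f)}{\Var[\pi_T(f)]}:\ 0<\Var_\pi(f)<\infty\Big\}.
\]
Let $N$ be the expected number of segments visited during $[0,T]$. For our process $N=1+\Lambda T$. Theorems~\ref{thm:main} and~\ref{thm:lower} and Example~\ref{ex:general} give the following conclusion.

\begin{corollary}\label{cor:ess}
Let $\pi$ be a positive continuous density on $\R^d$ with $\pi(x)\le Ce^{-\delta|x|}$ for some $\delta>0$. Every stationary polygonal process with marginal $\pi$ satisfies $\mathrm{ESS}_*(T)\le CN^{d/(d-1)}$. The time-changed Zig-Zag process of Example~\ref{ex:general} satisfies, as $T\to\infty$,
\[
\mathrm{ESS}_*(T)\ge
\begin{cases}
c\,N^{d/(d-1)}&\text{if }d\ge3\text{ and }n=n_T,\\
c\,N^{d/(d-1)}/\log^3N&\text{if }d\ge3\text{ and }n=0,\\
N^{2-o(1)}&\text{if }d=2\text{ and }n=0 .
\end{cases}
\]
\end{corollary}

In the last two cases a single stationary process serves for all $T$. Thus in every fixed dimension $d\ge2$, the constant gain over independent sampling noticed in \cite{BD} can be turned into a polynomial gain, for all square integrable observables at once.

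The lower bound also limits what can be expected in high dimension. Lines project into lines, so Theorem~\ref{thm:lower} applies to the marginal of $\pi$ on any $d'$ coordinates with $2\le d'\le d$. If $N\ge8$ and $d\ge\log N$, the choice $d'=\lceil\log N\rceil$ gives $\mathrm{ESS}_*(T)\le CN\log^2N$, with $C$ absolute. This holds for every target density and every stationary polygonal sampler.

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:invariance}}\label{app:invariance}

From the definitions of $h$ and $s$,
\[
\sum_Ah_A(\sigma)\tanh(a_A/2)=Ps(\sigma,a)-s(\sigma,a).
\]
Fix $\sigma$ and $t\ge0$, and write $h=h(\sigma)$. Since $\sum_A|h_A|\le1$ and the logistic log density is Lipschitz, the product of the one-dimensional likelihood ratios for the shift by $th$ converges uniformly. The image of $\eta$ under $a\mapsto a'=a+th$ therefore has density
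\[
\exp\int_0^t(Ps-s)(\sigma,a'-uh)\,du
\]
with respect to $\eta$.

Let $K_t$ be the kernel that moves the counters with velocity $h(\sigma)$ for a time $t$, with killing at rate $Ps$. Let $K_t^*$ move them with velocity $-h(\sigma)$, with killing at rate $s$. The preceding formula says that
\[
\zeta(dZ)\,K_t(Z,dZ')=\zeta(dZ')\,K_t^*(Z',dZ).
\]
The same relation holds between the jump kernels $\mathsf J=P(\sigma,d\sigma')s(\sigma',a)$ and $\mathsf J^*=s(\sigma',a)P^*(\sigma',d\sigma)$, both of which keep $a$ fixed.

On the event that there are $k$ jumps in $[0,t]$, the law of the path started from $\zeta$ is obtained by integrating $\zeta K_{t_0}\mathsf JK_{t_1}\cdots\mathsf JK_{t_k}$ over $t_0+\dots+t_k=t$. Applying the two relations to each factor in turn shows that the reversed path has the law of the process built from $K^*$ and $\mathsf J^*$, started from $\zeta$. In particular $Z_t\sim\zeta$. \qed

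\subsection{Proof of Proposition~\ref{prop:position}}\label{app:position}

The path of $X$ is a function of the stationary process $(Z_{u(t)})$ that commutes with time shifts, so $X$ is stationary. By \eqref{eq:campbell}, the expected number of jumps in $(0,T]$ is $\Lambda T\zeta(Ps)=\Lambda T$.

Let $B_t$ be the integral of $f(X)-G/m$ in physical time, from the start of the current segment up to $t$. By \eqref{eq:motion}, both terms have integral $WG(\sigma)$ over a complete segment. This proves \eqref{eq:boundary}. Moreover $|B_0|\le2W\int_{\sigma_0}|g|$, where $W$ is the internal duration of the visit that covers time $0$. Given $Z_0$, it is the sum of a forward and a backward waiting time, each with hazard rate at least $1/2$. Since $m\le C\ell$,
\[
\E B_0^2\le C\int\ell^2\Big(\int_\sigma g^2\Big)\,\nu(d\sigma)\le C\|g\|_1^2 .
\]
The last step uses \eqref{eq:omega} and
\begin{equation}\label{eq:shift}
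\rho(y)\le e^{\Gamma|t|}\rho(y-tv_\theta).
\end{equation}
Finally, take $f$ bounded in \eqref{eq:boundary}. By \eqref{eq:campbell} and \eqref{eq:mean}, $\E f(X_0)=\Lambda\nu(G)=\pi(f)$. \qed

\subsection{A weighted estimate for the Zig-Zag generator}\label{app:resolvent}

By \eqref{eq:shift}, translation by $tv_\theta$ is a strongly continuous group on $L^2(\mu)$, with norm at most $e^{\Gamma|t|/2}$. The operator $S$ is bounded. Hence $L$ is closed on
\[
\mathcal D=\{\psi\in L^2(\mu):v_\theta\cdot\nabla\psi\in L^2(\mu)\}.
\]
Its adjoint $L^*$ has the same domain, and is obtained from $L$ by conjugating with $\theta\mapsto-\theta$.

\begin{lemma}\label{lem:resolvent}
Every $g\in L^2(\mu)$ with $\mu(g)=0$ equals $-L\varphi$ for a unique $\varphi\in\mathcal D$ with $\mu(\varphi)=0$. For $b\in(0,1]$ and $\psi\in\mathcal D$,
\begin{equation}\label{eq:resolvent}
\|\psi\|_b\le C_b\big(\|L\psi\|_b+|\mu(\psi)|\big).
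\end{equation}
\end{lemma}

\begin{proof}
\emph{The case $b=1$.} This is a standard hypocoercive estimate, compare \cite{ADNR}. Let $\Pi$ denote the average over $\theta$, and suppose that $\mu(\psi)=0$. Then
\begin{equation}\label{eq:micro}
\langle-L\psi,\psi\rangle_\mu=\frac12\sum_i\mu\big(\lambda_i\{\psi(x,\theta^i)-\psi(x,\theta)\}^2\big)\ge2\gamma\|\psi-\Pi\psi\|_1^2 .
\end{equation}
The measure $\rho$ satisfies a Poincar\'e inequality, because $\frac12|\nabla V|^2-\Delta V$ has a positive lower limit at infinity \cite{BBCG}. Put $\mathcal A=-\Delta+\nabla V\cdot\nabla$. This operator is essentially self-adjoint on $C_c^\infty$, so $\mathcal AC_c^\infty$ is dense in the centred functions of $L^2(\rho)$. For $\chi\in C_c^\infty$, the Poincar\'e inequality and Bochner's identity
\[
\|\mathcal A\chi\|_1^2=\|\nabla^2\chi\|_1^2+\rho(\nabla\chi^\top\nabla^2V\,\nabla\chi)
\]
give $\|\nabla\chi\|_1+\|\nabla^2\chi\|_1\le C\|\mathcal A\chi\|_1$; see \cite[Chapter~3]{BGL} for these facts. A direct calculation shows that $\Pi L^*(v_\theta\cdot\nabla\chi)=\mathcal A\chi$. Therefore
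\begin{align*}
\langle\Pi\psi,\mathcal A\chi\rangle_\mu
&=\langle L\psi,v_\theta\cdot\nabla\chi\rangle_\mu-\langle\psi-\Pi\psi,L^*(v_\theta\cdot\nabla\chi)\rangle_\mu\\
&\le C\big(\|L\psi\|_1+\|\psi-\Pi\psi\|_1\big)\|\mathcal A\chi\|_1 .
\end{align*}
By density and \eqref{eq:micro}, $\|\psi\|_1^2\le C\|L\psi\|_1^2+C\|L\psi\|_1\|\psi\|_1$. This proves \eqref{eq:resolvent} for $b=1$. The same estimate holds for $L^*$. On centred functions, $L$ is thus injective with closed and dense range, which gives the first assertion.

\emph{The case $b<1$.} We use a Lyapunov function of product form, as in \cite{BRZ}. Put $\alpha=1-b$. For a slope $p\in\R$ let $\kappa=\gamma+|p|/2$, and consider the operator
\[
\chi\mapsto\alpha p\vartheta\,\chi(\vartheta)+(\kappa+p\vartheta/2)\{\chi(-\vartheta)-\chi(\vartheta)\}
\]
on functions of $\vartheta\in\{-1,+1\}$. Its matrix has trace $-2\kappa$, determinant $\alpha bp^2$, and off-diagonal entries at least $\gamma$. Its largest eigenvalue is
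\[
-\kappa+\sqrt{\kappa^2-\alpha bp^2}\le-\frac{\alpha bp^2}{2\kappa}.
\]
The corresponding eigenvector $\chi_p$, normalized by $\chi_p(1)=1$, is positive and locally Lipschitz in $p$. Set
\[
H(x,\theta)=e^{\alpha V(x)}\prod_{i=1}^d\chi_{\partial_iV(x)}(-\theta_i).
\]
Since $\nabla V$ is bounded, $H$ is comparable to $\rho^{b-1}$. By the eigenvalue equation and Assumption~\ref{ass:main}, almost everywhere and uniformly in $O$,
\[
L^*H\le\big(-c_b|\nabla V|^2+C_b\|\nabla^2V\|\big)H\le-c_b'H+C_b' .
\]
For $R>0$, the function $H_R=H/(1+H/R)$ is bounded and Lipschitz. It is an increasing concave function of $H$, so $L^*H_R\le-c_b'H_R^2/H+C_b'$. Since $L(\psi^2)\ge2\psi L\psi$, integration by parts gives $2\mu(H_R\psi L\psi)\le\mu(\psi^2L^*H_R)$. Hence
\[
c_b'\,\mu(\psi^2H_R^2/H)\le C_b'\|\psi\|_1^2+2\mu(\psi^2H_R^2/H)^{1/2}\mu\big(H(L\psi)^2\big)^{1/2}.
\]
The left side is finite. Solving this inequality and letting $R\to\infty$ gives $\|\psi\|_b\le C_b(\|\psi\|_1+\|L\psi\|_b)$. The case $b=1$ now yields \eqref{eq:resolvent}.
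\end{proof}

\subsection{Proof of Lemma~\ref{lem:poisson}}\label{app:regularity}

Fix $b\in(0,1]$ with $\|g\|_b<\infty$. In this proof constants may depend on $b$. Throughout, $|t|\le1$, and $e$ is a vector that may depend on $O$ but has a deterministic length $|e|\le\sqrt d$. Translations of bounded length are uniformly bounded in $\|\cdot\|_b$. Put
\[
I_t\psi(x,\theta)=\int_0^t\psi(x+t'v_\theta,\theta)\,dt' ,
\]
so that $\|I_t\psi\|_b\le C|t|\,\|\psi\|_b$.

\medskip\noindent\emph{Step 1: averaging over the axes.} We claim that
\begin{equation}\label{eq:averaging}
\E\|D_eI_tg\|_b^2\le C|e|\,|t|\,\|g\|_b^2 .
\end{equation}
For each $\theta$, the operator $D_eI_t$ is a Fourier multiplier whose squared modulus is at most
\[
2|e||\xi|\,\min\{t^2,4(v_\theta\cdot\xi)^{-2}\}.
\]
The vector $v_\theta$ is uniform on a sphere in dimension $d\ge2$, so $\operatorname{Prob}(|v_\theta\cdot\xi|\le\delta)\le C\delta/|\xi|$. Integrating this bound shows that the minimum has expectation at most $C|t|/|\xi|$. Plancherel's theorem gives \eqref{eq:averaging} with Lebesgue measure in place of $\rho^b$. To restore the weight, split $g$ into its restrictions to the unit cubes of $\mathbb Z^d$. The image of each piece under $D_eI_t$ is supported within a bounded distance of its cube. These supports have bounded overlap, and $\rho$ varies by a bounded factor on each of them.

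\medskip\noindent\emph{Step 2: regularity of the Poisson solution.} Let $-L\varphi=g$ and $\mu(\varphi)=0$, so that $\|\varphi\|_b\le C\|g\|_b$ by Lemma~\ref{lem:resolvent}. Put $R=\int_0^1I_tg\,dt$ and $\psi=\varphi-R$. Since $v_\theta\cdot\nabla R=I_1g-g$, we have $\psi\in\mathcal D$ and
\[
L\psi=-I_1g-SR .
\]
The rates $\lambda_i$ are Lipschitz, so the commutator $D_eS-SD_e$ has norm at most $C|e|$. As $D_e$ commutes with $v_\theta\cdot\nabla$,
\[
\|LD_e\psi\|_b\le C\big(\|D_eI_1g\|_b+\|D_eR\|_b+|e|\,\|g\|_b\big).
\]
Also $|\mu(D_e\psi)|\le C|e|\,\|\psi\|_1$, because $\log\rho$ is Lipschitz. Applying \eqref{eq:resolvent} to $D_e\psi$ and then using \eqref{eq:averaging}, we find $\E\|D_e\varphi\|_b^2\le C|e|\,\|g\|_b^2$.

Along the direction of motion, the Poisson equation gives $D_{tv_\theta}\varphi=-I_t(g+S\varphi)$. It follows that $\|D_{tv_\theta}\varphi\|_b\le C|t|\,\|g\|_b$ and
\[
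D_eD_{tv_\theta}\varphi=-D_eI_tg-I_tD_eS\varphi .
\]
We have therefore shown that, for each $\theta$, the function $\phi=\varphi(\cdot,\theta)$ and the vector $v=v_\theta$ satisfy
\begin{equation}\label{eq:sheet}
\begin{aligned}
\E\|\phi\|_b^2&\le C\|g\|_b^2, &\qquad \E\|D_e\phi\|_b^2&\le C|e|\,\|g\|_b^2,\\
\E\|D_{tv}\phi\|_b^2&\le C|t|\,\|g\|_b^2, & \E\|D_eD_{tv}\phi\|_b^2&\le C|e|\,|t|\,\|g\|_b^2 .
\end{aligned}
\end{equation}
These bounds are preserved when $\phi$ is multiplied by a function $p$ that is bounded and Lipschitz uniformly in $O$. For the mixed difference this follows from
\[
|D_eD_{tv}(p\phi)|\le C\big(|D_eD_{tv}\phi|+|t|\,|D_e\phi|+|e|\,|D_{tv}\phi|+\min(|e|,|t|)\,|\phi|\big),
\]
and the other three cases are immediate.

\medskip\noindent\emph{Step 3: the Poisson equation for segments.} Define
\[
\Phi(\sigma)=G(\sigma)+\sum_{i=0}^dp_i(y,\theta)\varphi(y,\theta^i).
\]
The sum equals $(\varphi+S\varphi/\Lambda)(y,\theta)$. The equation $-L\varphi=g$ can be written as $(\Lambda-v_\theta\cdot\nabla)\varphi=g+\Lambda\varphi+S\varphi$. Since $\Lambda>\Gamma/2$, the resolvent formula for translations gives, almost everywhere,
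\begin{align*}
\varphi(x,\theta)&=\int_0^\infty e^{-\Lambda\ell}(g+\Lambda\varphi+S\varphi)(x+\ell v_\theta,\theta)\,d\ell\\
&=\int_0^\infty\Lambda e^{-\Lambda\ell}\,\Phi(x+\ell v_\theta,\theta,\ell)\,d\ell .
\end{align*}
Thus $P\Phi(\sigma)=\sum_ip_i(y,\theta)\varphi(y,\theta^i)$, and $\Phi-P\Phi=G$ almost everywhere.

\medskip\noindent\emph{Step 4: dyadic decomposition.} Write $\Phi=\sum_{i=0}^d\Phi^i$, where $\Phi^0=G+p_0(y,\theta)\varphi(y,\theta)$ and $\Phi^i=p_i(y,\theta)\varphi(y,\theta^i)$ for $i\ge1$. In chart $i$, with $\theta$ fixed, let $\mathsf E_j^z$ denote averaging in $z$ over dyadic cubes of side $2^{-j}$. Put $\Delta_0^z=\mathsf E_0^z$, and $\Delta_j^z=\mathsf E_j^z-\mathsf E_{j-1}^z$ for $j\ge1$. Define $\Delta_k^q$ and $\Delta_l^r$ in the same way, and set
\[
\Phi_\tau=\Delta_j^z\Delta_k^q\Delta_l^r\Phi^i,\qquad\tau=(i,j,k,l).
\]
This function is constant on the cells of type $\tau$.

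Let $\|\cdot\|$ be the norm of $L^2(\omega^b\,d\sigma)$. The weight $\omega$ varies by a bounded factor on unit boxes, so the averaging operators are uniformly bounded in this norm. On a dyadic cube $\mathsf Q$ of side $2^{1-j}$, with $j\ge1$,
\[
\int_{\mathsf Q}|\Delta_j^zF|^2\,dz\le\frac1{2|\mathsf Q|}\iint_{\mathsf Q\times\mathsf Q}|F(z)-F(z')|^2\,dz\,dz' .
\]
Hence $\|\Delta_j^zF\|^2$ is at most a constant times the average of $\|D_e^zF\|^2$ over $|e|_\infty\le2^{1-j}$, where $D^z$ denotes a difference in the variable $z$. The same holds in $q$ and in $r$. Operators acting on different variables commute, so these bounds can be applied in succession. To prove \eqref{eq:energy}, it therefore suffices to show the following. If any subset of the differences $D_e^z$, $D_t^q$, $D_{t'}^r$ is applied to $\Phi^i$, the expected squared norm of the result is at most $C\|g\|_b^2$ times the product of the corresponding step lengths.

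The term $p_i(y,\theta)\varphi(y,\theta^i)$ does not depend on $r$. In chart $i$, a step in $q$ moves $y$ along $v_{\theta^i}$, and a step in $z$ moves $y$ by a vector of the same length. The required bounds for this term are those of \eqref{eq:sheet} for the product.

It remains to treat $G$ in chart $0$, where $G=\int_r^qg(O(Q_\theta z+q'\theta))\,dq'$. We have
\[
D_t^qD_{t'}^rG=0,\qquad D_t^qG=I_tg(y,\theta),\qquad D_{t'}^rG=-I_{t'}g(y-\ell v_\theta,\theta).
\]
For fixed $\ell$, the function $G$ itself is a sum of at most $|\ell|+1$ functions of the form $I_tg$ with $|t|\le1$, each translated by at most $|\ell|$ times $v_\theta$. By \eqref{eq:shift}, such a translation increases $\|\cdot\|_b^2$ by a factor of at most $e^{b\Gamma|\ell|}$. The weight $\omega^b$ contains the factor $e^{-2b\Gamma|\ell|}$, so the integrals over $\ell$ converge. The required bounds now follow from $\|I_tg\|_b\le C|t|\,\|g\|_b$ when $D_e^z$ is absent, and from \eqref{eq:averaging} when it is present. This proves \eqref{eq:energy}.

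Finally, take $b=1$. Each $\Phi^i$ belongs to $L^2(\omega\,d\sigma)$, so its dyadic averages converge to it in that space. By \eqref{eq:energy} the series $\sum_\tau\Phi_\tau$ converges absolutely there, almost surely, and its sum is $\Phi$. By \eqref{eq:omega} it also converges in $L^2(\nu)$. \qed

\section{Simulation of the time-changed Zig-Zag process}\label{app:simulation}

The process $Z$ can be simulated by thinning, without discretization. One step from $(\sigma,a)$, with $\sigma=(y,\theta,\ell)$, is as follows.
\begin{enumerate}
\item Evaluate $\nabla V(y)$, which determines $P(\sigma,\cdot)$ and $h(\sigma)$. Set $W=0$.
\item Add to $W$ an exponential variable of rate $3/2$, and draw $\sigma'\sim P(\sigma,\cdot)$.
\item Accept $\sigma'$ with probability $\frac23s(\sigma',a+Wh(\sigma))$. If it is rejected, return to Step~2.
\item Traverse $\sigma$ according to \eqref{eq:motion}, and move to $(\sigma',a+Wh(\sigma))$.
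\end{enumerate}
Rejected proposals require no gradient evaluation. The probabilities $P(\sigma,A)$ are explicit, since for each new direction the values of $\ell'$ that lead into $A$ form an interval. A counter need not be created until it is consulted. Its value is then an independent logistic variable plus the sum of $Wh_A(\sigma)$ over the past segments. The series defining $s$ has known tail bounds, so each acceptance decision almost surely requires only finitely many terms.

For a given horizon $T$, the proof of Theorem~\ref{thm:main} uses only the counters of types with $M_\tau\le T\sup\omega$. There are $O(\log^3T)$ such types. All other amplitudes may be set to zero without affecting the invariant law or the bound at time $T$. A direct implementation then needs $O(N^2\log^3N)$ arithmetic operations for $N$ segments. The gain established in this paper is therefore a gain per segment and per gradient evaluation, and we make no claim about total running time.

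\end{document}
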